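# A Short Proof of the Convergence Rate of Monotone Spline Estimators with Panel Count Data, with a Correction at the Right Endpoint

Claude

*Autonomous unpublished manuscript*

## Summary

Lu, Zhang & Huang (2007) stated that their monotone spline pseudolikelihood and likelihood estimators of a mean function of smoothness $r$ converge at the rate $n^{r/(1+2r)}$. We give one elementary argument for both estimators, in which the Cauchy–Schwarz inequality replaces entropy bounds, maximal inequalities and the preliminary proof of consistency. We work under their conditions, with nonrandom knots, and weaken their exponential moment to a second moment. The $L_2$ error is then at most of the stated order times one plus the fitted value at the end of follow-up. The stated rate follows whenever that value is bounded in probability. This holds if the observation times have an atom at the endpoint or, for equally spaced knots, a density bounded away from zero near it. Some proviso is unavoidable: we give an example that meets all the original conditions and in which every maximiser is inconsistent. Without any proviso, the rate holds for the estimators capped at any constant upper bound for the mean function.

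*Some key words:* Counting process; Maximum likelihood estimator; Maximum pseudolikelihood estimator; Monotone polynomial splines; Rate of convergence.

## 1 Introduction

This article concerns the rate at which monotone splines recover the mean function $\Lambda_0$ of a counting process from panel count data. Such data arise when a recurrent event, such as the reappearance of a tumour, is recorded only through its cumulative count at a few visits.

Sun & Kalbfleisch (1995) estimated $\Lambda_0$ by isotonic regression, and Wellner & Zhang (2000) derived a pseudolikelihood and a likelihood from a working Poisson model. Lu et al. (2007) maximised these two criteria over the I-splines of Ramsay (1988). Their main theorem gives the rate $n^{r/(1+2r)}$. The proof, sketched for the pseudolikelihood, first establishes consistency and then combines bracketing entropy, a maximal inequality in the Bernstein norm and the rate theorem of van der Vaart & Wellner (1996). Empirical process theory also underlies the extensions to regression by Wellner & Zhang (2007), Lu et al. (2009) and Sun et al. (2026).

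The closest alternative is the theory of concave extended linear models (Stone, 1986; Huang, 2001; Huang & Su, 2021). It bounds the score through an orthonormal basis, a standard device that we borrow. It controls the curvature by localising in the supremum norm and comparing empirical with theoretical norms, and for this it assumes a bounded mesh ratio and a design density bounded away from zero and infinity. Lu et al. assume neither.

Our proof rests on the fact that the square of a spline is again a piecewise polynomial on the same knots. The bound used for the score therefore controls the curvature as well. For the likelihood, geometrically decreasing weights remove the products of values at different visits, so the same calculation covers both estimators. We have not seen these two steps used for this problem.

The theorem cannot be proved word for word, because it is false for some observation schemes. The consistency argument of Lu et al. infers a pointwise bound on the estimator from concavity along a single line. That bound can fail at the end of follow-up. The endpoint is a known difficulty for the step-function estimators, whose rate Wellner & Zhang (2007) derive by assuming an atom there. We prove the stated rate whenever the estimator is bounded in probability, and we show that overshoot at the endpoint is the only way in which the rate can fail. Our numbering of conditions and our remarks refer to the manuscript version of Lu et al. (2007).

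Section 2 defines the estimators and section 3 states the results. Section 4 presents the counterexample, and section 5 discusses the scope of the argument. Complete proofs are in the Appendix.

## 2 Monotone Spline Estimators of the Mean Function

Let $\mathbb N$ be a counting process with $\mathbb N(0)=0$ and $E\mathbb N(t)=\Lambda_0(t)$. It is observed at $K\ge1$ times $T=(T_1,\dots,T_K)$, where $0=T_0<T_1<\dots<T_K$ and $(K,T)$ is independent of $\mathbb N$. The data are $n$ independent copies of $X=\{K,T,\mathbb N(T_1),\dots,\mathbb N(T_K)\}$. We write $P$ for the law of $X$ and $\mathbb P_n$ for the empirical measure.

All functions of time are set to zero at the origin. For $\kappa\in\{0,1\}$, define

$$D_jf=f(T_j)-\kappa f(T_{j-1}),\qquad Y_j=D_j\mathbb N,\qquad m_\Lambda(X)=\sum_{j=1}^K\{Y_j\log (D_j\Lambda)-D_j\Lambda\},$$

with $0\log0=0$. Then $n\mathbb P_nm_\Lambda$ is the log pseudolikelihood when $\kappa=0$ and the log likelihood when $\kappa=1$.

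Fix $0<\nu<1/2$. Take nonrandom knots $\sigma=t_0<\dots<t_{q_n+1}=\tau$ in the observation interval, with $q_n=O(n^\nu)$ and largest spacing $\Delta_n=O(n^{-\nu})$. Let $B_1,\dots,B_{q_n+l}$ be the B-splines of degree $l-1$ on these knots, with the end knots repeated $l$ times. They are nonnegative and sum to one. Each is supported on at most $l$ knot intervals, and at most $l$ are nonzero at any point. The I-splines and the sieve are

$$I_i(t)=\frac{\int_\sigma^tB_i}{\int_\sigma^\tau B_i},\qquad \varphi_n=\Big\{\alpha_0+\sum_i\alpha_iI_i:\ \alpha_0,\alpha_1,\ldots\ge0\Big\}.$$

Members of $\varphi_n$ are nonnegative, nondecreasing and piecewise polynomial of degree at most $l$. The intercept allows for $\Lambda_0(\sigma)>0$. A basis that starts to the left of $\sigma$ and has no intercept is covered by the remark after Lemma 1.

Let $\hat\Lambda$ be any measurable maximiser of $\mathbb P_nm_\Lambda$ over $\varphi_n$. It is the spline pseudolikelihood estimator if $\kappa=0$ and the spline likelihood estimator if $\kappa=1$. A maximiser exists because the fitted values $D_j\Lambda$ range over a closed cone, on which the criterion is upper semicontinuous and tends to $-\infty$ at infinity.

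## 3 Asymptotic Results

Let $\mu(A)=E\sum_{j=1}^K1(T_j\in A)$. As in Wellner & Zhang (2000), errors are measured by

$$d(\Lambda_1,\Lambda_2)=\Big\{\int(\Lambda_1-\Lambda_2)^2\,d\mu\Big\}^{1/2}.$$

*Condition 1.* Almost surely all observation times lie in $[\sigma,\tau]$, where $\sigma>0$ and $\Lambda_0(\sigma)>0$.

*Condition 2.* Almost surely $K\le M_0$, for a constant $M_0$.

*Condition 3.* For an integer $r$ with $2\le r\le l+1$, the derivative $\Lambda_0^{(r-1)}$ exists and is Lipschitz on $[\sigma,\tau]$. Also $\Lambda_0'\ge C_0>0$ there.

*Condition 4.* $E\{\mathbb N(\tau)^2\}<\infty$.

*Condition 5.* Almost surely $T_j-T_{j-1}\ge\gamma$ for all $j$, for a constant $\gamma>0$.

These are the five conditions of Lu et al., except that Condition 4 is weaker than their exponential moment. Condition 3 is the smoothness class specified in their appendix, and $r\le l+1$ is implicit in their use of spline approximation. Put

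$$\delta_n=n^{-(1-\nu)/2}+n^{-r\nu},$$

which equals $2n^{-r/(1+2r)}$ when $\nu=1/(1+2r)$.

**Theorem 1** (*Error bound*). *Suppose that Conditions 1–4 hold, together with Condition 5 if $\kappa=1$. Then, for all large $n$,*

$$d(\hat\Lambda,\Lambda_0)\le\{1+\hat\Lambda(\tau)\}R_n,\qquad\text{where } E(R_n^2)=O(\delta_n^2).$$

The factor $1+\hat\Lambda(\tau)$ is bounded if the end of follow-up is not almost unobserved, in the following sense.

*Condition 6.* The interval $J_n=[\tau-(\tau-t_{q_n})/(4l^2),\,\tau]$ satisfies $\mu(J_n)/\delta_n^2\to\infty$.

Condition 6 holds for any knots if $\mu(\{\tau\})>0$. For equally spaced knots it holds if $\mu$ has a density bounded away from zero near $\tau$. For such knots and $\nu=1/(1+2r)$, it is enough that $\mu([\tau-x,\tau])\ge x^\beta$ for all small $x$ and some $\beta<2r$.

**Theorem 2** (*Consistency and rate of convergence*). *Under the assumptions of Theorem 1, suppose that $\hat\Lambda(\tau)=O_p(1)$, which is true in particular under Condition 6. Then $d(\hat\Lambda,\Lambda_0)\to0$ in probability. If $\nu=1/(1+2r)$, then*

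$$n^{r/(1+2r)}d(\hat\Lambda,\Lambda_0)=O_p(1).$$

The next result assumes nothing about the endpoint.

**Theorem 3** (*Rate without an endpoint condition*). *Under the assumptions of Theorem 1 alone,*

$$\int\min\{(\hat\Lambda-\Lambda_0)^2,1\}\,d\mu=O_p(\delta_n^2).\tag{1}$$

*Consequently, for any constants $M\ge\Lambda_0(\tau)$ and $t^*\in[\sigma,\tau]$ with $\mu([t^*,\tau])>0$,*

$$d\{\min(\hat\Lambda,M),\Lambda_0\}=O_p(\delta_n),\qquad \int_{[\sigma,t^*]}(\hat\Lambda-\Lambda_0)^2\,d\mu=O_p(\delta_n^2).\tag{2}$$

Taking $M=\Lambda_0(\tau)$ shows that $d(\hat\Lambda,\Lambda_0)=O_p(\delta_n)$ if and only if the overshoot $\{\hat\Lambda-\Lambda_0(\tau)\}_+$ has $L_2(\mu)$ norm $O_p(\delta_n)$. The use of truncation to dispense with design assumptions is familiar from least squares (Györfi et al., 2002; Mourtada et al., 2021).

## 4 An Example of Inconsistency

Let $\mathbb N$ be a Poisson process with $\Lambda_0(t)=t$, and let $[\sigma,\tau]=[1,2]$. Let $K=1$, so that the two estimators coincide. Fix any admissible $l$, $r$ and $\nu$, and use $q_n=\lceil n^\nu\rceil$ equally spaced interior knots.

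Starting from $n_0=8$, choose $n_k\ge2n_{k-1}$ so large that $q_{n_k}>q_{n_{k-1}}$ and $n_{k-1}\delta_{n_k}^2\le1/k$. Let $s_k$ be the last interior knot for sample size $n_k$, and put

$$u_k=s_k+(s_{k+1}-s_k)/n_k .$$

For each $k\ge1$, give the observation time mass $1/n_{k-1}$ at $s_k$ and mass $1/n_k$ at $u_k$. Place the remaining mass at $1$. Conditions 1–5 hold, and the counts have all exponential moments.

**Proposition 1.** *In this example, for every choice of maximiser and along $n=n_k$,*

$$\liminf_{k\to\infty}\ \mathrm{pr}\{d(\hat\Lambda,\Lambda_0)\ge n_k^{1/2}/(4l^2)\}>0 .$$

Thus Conditions 1–5 alone imply neither consistency nor the rate, and no rule for breaking ties restores them. A single high count just beyond the last knot forces the last polynomial piece to rise very steeply.

## 5 Discussion

The proofs of Theorems 1–3 use only two properties of $\hat\Lambda$: it belongs to $\varphi_n$, and its criterion value is at least that of the approximating spline in Lemma 1. They therefore apply also to the maximiser over $\{\Lambda\in\varphi_n:\Lambda(\tau)\le M\}$, for fixed $M>\Lambda_0(\tau)$. That estimator attains the rate without Condition 6.

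As in the original theory, the knots are nonrandom. Knots placed at sample quantiles are not covered.

## Appendix

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $n$, or on the weight $w$, the point $b$ and the number $A$ introduced below. We quote three textbook facts, whose constants do not depend on the knots.

(a) If $f^{(s-1)}$ is Lipschitz and $1\le s\le l$, then some $g=\sum c_iB_i$ satisfies $\|f-g\|_\infty\le C\Delta_n^s$ (de Boor, 2001, Ch. XII).

(b) For any coefficients, $|c_i|$ is at most $C$ times the supremum of $|\sum_kc_kB_k|$ over the support of $B_i$ (de Boor, 2001, Ch. XI).

(c) A polynomial $f$ of degree at most $l$ satisfies $\sup|f'|\le2l^2a^{-1}\sup|f|$ on any interval of length $a$. This is A. A. Markov's inequality (DeVore & Lorentz, 1993, Ch. 4).

The first lemma adapts the usual inductive proof of (a) so as to keep the coefficients nonnegative.

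**Lemma 1.** *There is a nonrandom $\Lambda_n\in\varphi_n$ with $\|\Lambda_n-\Lambda_0\|_\infty\le C\Delta_n^r$ on $[\sigma,\tau]$.*

*Proof.* By (a), write $\Lambda_0'=\sum c_iB_i+e$ with $\|e\|_\infty\le C\Delta_n^{r-1}$. For $x$ in the support of $B_i$, applying (b) to $\sum_k\{c_k-\Lambda_0'(x)\}B_k$ gives $c_i\ge C_0-C\Delta_n$. Hence $\alpha_i=\int(c_i+e)B_i\ge0$. With $\Lambda_n=\Lambda_0(\sigma)+\sum\alpha_iI_i$,

$$\Lambda_0(t)-\Lambda_n(t)=\sum_i\int e(u)B_i(u)\{1(u\le t)-I_i(t)\}\,du .$$

The $i$th term vanishes unless $t$ is interior to the support of $B_i$. At most $l$ terms remain, each bounded in absolute value by $l\Delta_n\|e\|_\infty$. ∎

*Remark.* Suppose that the basis starts at some $L<\sigma$. Redefine $\Lambda_0$ on $[L,\sigma)$, where it is never observed, so that it vanishes at $L$ and satisfies Condition 3 on $[L,\tau]$, possibly with a smaller $C_0$. The construction then needs no intercept, and the proofs of the theorems are unchanged.

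A *weight* is a function $w$ of $(K,T)$ with values in $[0,1]$. Put

$$\|g\|_w^2=P\Big\{w\sum_{j=1}^Kg(T_j)^2\Big\}.$$

Theorems 1 and 2 need only $w=1$, for which this is the squared norm of $L_2(\mu)$. Let $\mathcal G_n$ be the space of functions that are polynomials of degree at most $2l$ on each knot interval. Its dimension is $(2l+1)(q_n+1)$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_K$ be functions of $X$ with $E(\xi_j^2\mid K,T)\le C$. There is a random variable $Z$ with $E(Z^2)\le Cq_n/n$ such that, almost surely,*

$$\Big|(\mathbb P_n-P)\,w\sum_j\xi_jg(T_j)\Big|\le Z\|g\|_w\qquad\text{for all }g\in\mathcal G_n .$$

*Proof.* Let $G(g)$ be the linear functional inside the absolute value. For fixed $g$,

$$E\{G(g)^2\}\le n^{-1}P\Big\{wK\sum_j\xi_j^2g(T_j)^2\Big\}\le C\|g\|_w^2/n .$$

Take a basis $(\phi_k)$ of $\mathcal G_n$ that is orthogonal for $\|\cdot\|_w$ and whose members have norm zero or one. Almost surely $G$ vanishes on those of norm zero. The Cauchy–Schwarz inequality gives the result with $Z^2=\sum_kG(\phi_k)^2$. ∎

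From now on, let $h=\hat\Lambda-\Lambda_n$ and $S=m_{\hat\Lambda}-m_{\Lambda_n}$. By the definition of the estimator, $\mathbb P_nS\ge0$.

**Lemma 3.** *Let $b\in[\sigma,\tau]$, let $w$ vanish when $T_K>b$, and put $H=\max\{\hat\Lambda(b),\Lambda_n(\tau)\}$. There is a random variable $R\ge0$ with $E(R^2)\le C\delta_n^2$ such that*

$$\mathbb P_n(wS)\le R\|h\|_w-c\|h\|_w^2/H .$$

*Proof.* Put $x_j=D_j\Lambda_n$, $y_j=D_j\hat\Lambda$ and $W_j=Y_j/x_j$. The conditional mean of $Y_j$ given $(K,T)$ is $D_j\Lambda_0$. It is at least $\Lambda_0(\sigma)$ if $\kappa=0$, and at least $\min\{\Lambda_0(\sigma),C_0\gamma\}$ if $\kappa=1$. By Lemma 1 and Condition 4, the $x_j$ are therefore bounded away from zero and infinity, and

$$|E(W_j\mid K,T)-1|\le C\Delta_n^r,\qquad E(W_j^2\mid K,T)\le C.\tag{A.1}$$

For $x,y\in(0,H]$,

$$y-x-x\log\frac yx=\int_x^y\frac{s-x}{s}\,ds\ge\frac{(y-x)^2}{2H}.$$

Consider a subject in the sample with $T_K\le b$. Then $x_j,y_j\le H$, and $y_j>0$ unless $Y_j=0$. Multiplying the last inequality by $W_j$ and summing gives

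$$S\le\sum_j(W_j-1)D_jh-\frac1{2H}\sum_jW_j(D_jh)^2 .$$

Write $h_j=h(T_j)$, so that $h_0=0$. Since $h_j^2\le2(D_jh)^2+2h_{j-1}^2$,

$$(D_jh)^2\ge4^{1-j}(D_jh)^2\ge4^{1-j}(h_j^2/2-h_{j-1}^2).$$

Substitute this and collect terms, with the convention $W_{K+1}=1$. The result is

$$S\le\sum_jU_jh_j-\frac1H\sum_jV_jh_j^2,\tag{A.2}$$

where

$$U_j=W_j-1-\kappa(W_{j+1}-1),\qquad V_j=4^{-j}(W_j-W_{j+1}/2).$$

By (A.1), $U_j$ and $V_j$ have bounded conditional second moments, and

$$|E(U_j\mid K,T)|\le C\Delta_n^r,\qquad E(V_j\mid K,T)\ge c=4^{-M_0-1}.$$

Both $h$ and $h^2$ belong to $\mathcal G_n$. Two applications of Lemma 2 therefore give

$$\mathbb P_n\,w\sum_jU_jh_j\le(C\Delta_n^r+Z_1)\|h\|_w,\qquad \mathbb P_n\,w\sum_jV_jh_j^2\ge c\|h\|_w^2-Z_2\|h^2\|_w .$$

Finally, $|h|\le H$ on $[\sigma,b]$, so $\|h^2\|_w\le H\|h\|_w$. The lemma follows from (A.2) with $R=C\Delta_n^r+Z_1+Z_2$. ∎

*Proof of Theorem 1.* Take $w=1$ and $b=\tau$ in Lemma 3. Since $\mathbb P_nS\ge0$, we have $d(\hat\Lambda,\Lambda_n)\le HR/c$. Now use $H\le C\{1+\hat\Lambda(\tau)\}$ and Lemma 1. ∎

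*Proof of Theorem 2.* If $\hat\Lambda(\tau)=O_p(1)$, both conclusions follow at once from Theorem 1. Suppose that Condition 6 holds. Fact (c), applied on the last knot interval, shows that $\hat\Lambda\ge\hat\Lambda(\tau)/2$ on $J_n$. Hence

$$\hat\Lambda(\tau)/2-\Lambda_0(\tau)\le\mu(J_n)^{-1/2}d(\hat\Lambda,\Lambda_0)\le\{1+\hat\Lambda(\tau)\}\,o_p(1),$$

and so $\hat\Lambda(\tau)=O_p(1)$. ∎

*Proof of Theorem 3.* We set aside the subjects who are seen last. Let $c$ be the constant in Lemma 3, fix $A\ge4/c$, and put $p=A^3\delta_n^2$, which is less than one for large $n$. Choose $b$ with

$$\mathrm{pr}(T_K>b)\le p\le\mathrm{pr}(T_K\ge b).$$

As in a randomised test, let $v$ equal one when $T_K>b$, zero when $T_K<b$, and a constant in $[0,1]$ when $T_K=b$, chosen so that $Pv=p$. Apply Lemma 3 with $w=1-v$.

Since $\log u\le u^{1/2}$, we have $Y_j\log(y_j/x_j)\le Y_j^2/(2x_j)+y_j/2$. If $T_K\ge b$, then $\sum_jy_j\ge\hat\Lambda(T_K)\ge H-\Lambda_n(\tau)$. For such subjects, therefore,

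$$S\le F-H/2,\qquad F=\Lambda_n(\tau)/2+\sum_j\{Y_j^2/(2x_j)+x_j\},$$

and $E(F\mid K,T)\le C$.

By the Markov and Chebyshev inequalities, and because $np\ge A^3$, the three bounds

$$R\le A\delta_n,\qquad\mathbb P_n(vF)\le Ap,\qquad\mathbb P_nv\ge p/2$$

hold together with probability at least $1-C/A$. On that event,

$$0\le\mathbb P_n(wS)+\mathbb P_n(vS)\le A\delta_n\|h\|_w-\frac{c\|h\|_w^2}{H}+Ap-\frac{Hp}4 .$$

The first term on the right is at most $c\|h\|_w^2/(2H)+HA^2\delta_n^2/(2c)$, and $A^2\delta_n^2/(2c)\le p/8$. Hence

$$\frac{c\|h\|_w^2}{2H}+\frac{Hp}8\le Ap .$$

This gives first $H\le8A$, and then $\|h\|_w^2\le16A^2p/c$. Therefore

$$\int\min(h^2,1)\,d\mu\le\|h\|_w^2+M_0Pv\le(16A^2/c+M_0)A^3\delta_n^2 .$$

Since $A$ can be arbitrarily large, (1) follows by Lemma 1.

The first part of (2) follows from $|\min(\hat\Lambda,M)-\Lambda_0|\le\min(|\hat\Lambda-\Lambda_0|,M)$. For the second, note that if $\hat\Lambda(t^*)>\Lambda_0(\tau)+1$, then the integral in (1) is at least $\mu([t^*,\tau])$. With probability tending to one, $|\hat\Lambda-\Lambda_0|$ is thus bounded by $\Lambda_0(\tau)+1$ on $[\sigma,t^*]$, and (1) applies again. ∎

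*Proof of Proposition 1.* Let $n=n_k$. Let $E_k$ be the event that exactly one subject is observed after $s_k$, that this subject is observed at $u_k$, and that its count is at least $4$. Since $\mu((s_k,2])\le4/n_k$,

$$\mathrm{pr}(E_k)\ge(1-4/n_k)^{n_k-1}\,\mathrm{pr}\{\mathbb N(1)\ge4\},$$

which is bounded away from zero.

The last I-spline is a positive multiple of $(t-s_k)_+^l$. On $E_k$, raising its coefficient affects only that one subject, whose contribution $Y\log y-y$ increases as long as $y<Y$. Every maximiser therefore has $\hat\Lambda(u_k)\ge4$. On the other hand, $\mu(\{s_k\})/\delta_{n_k}^2\to\infty$, so (1) implies that $\hat\Lambda(s_k)\le3$ with probability tending to one.

When both inequalities hold, the slope of $\hat\Lambda$ is at least $n_k/(s_{k+1}-s_k)$ somewhere in $[s_k,u_k]$. Fact (c), applied on $[s_k,s_{k+1}]$, then gives $\hat\Lambda(s_{k+1})\ge n_k/(2l^2)$. Since $\mu(\{s_{k+1}\})=1/n_k$, for large $k$ we obtain

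$$d(\hat\Lambda,\Lambda_0)\ge n_k^{-1/2}\{n_k/(2l^2)-2\}\ge n_k^{1/2}/(4l^2).\qquad∎$$

## References

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. New York: Springer.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation.* Berlin: Springer.

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* New York: Springer.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* **11**, 173–197.

Huang, J. Z. & Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Lu, M., Zhang, Y. & Huang, J. (2007). Estimation of the mean function with panel count data using monotone polynomial splines. *Biometrika* **94**, 705–718.

Lu, M., Zhang, Y. & Huang, J. (2009). Semiparametric estimation methods for panel count data using monotone B-splines. *J. Am. Statist. Assoc.* **104**, 1060–1070.

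Mourtada, J., Vaškevičius, T. & Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statist. Sci.* **3**, 425–441.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14**, 590–606.

Sun, D., Guo, Y., Li, Y., Tu, W. & Sun, J. (2026). A robust approach for regression analysis of panel count data with time-varying covariates. arXiv:2611.33607.

Sun, J. & Kalbfleisch, J. D. (1995). Estimation of the mean function of point processes based on panel count data. *Statist. Sinica* **5**, 279–290.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Wellner, J. A. & Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. *Ann. Statist.* **28**, 779–814.

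Wellner, J. A. & Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* **35**, 2106–2142.
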